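# A short proof and a correction of the breakdown theorem for the matrix minimum covariance determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives an elementary proof of the breakdown theorem for the Matrix Minimum Covariance Determinant (MMCD) estimators of Mayrhofer, Radojičić and Filzmoser. The lower bound comes from multiplying inequalities between ordered eigenvalues, and the upper bound from rescaling rows and columns. No result on the existence of the maximum likelihood estimator is used. The proof shows that the original formula is always a lower bound, but is not always exact. For $p\times q$ observations it can be too small by one observation, namely when $pq$ divides $p^2+q^2-1$ or $p=q=2$. We prove the formula for all dimensions, sample sizes and subset sizes for which it is true, and correct it for the others.

**Keywords:** Breakdown point · Covariance with Kronecker structure · Minimum covariance determinant · Trimmed likelihood

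## 1 Introduction

Images and multivariate repeated measurements come as $p\times q$ matrices. A common model for such data takes the covariance of a vectorized observation to be $\Sigma^{\rm col}\otimes\Sigma^{\rm row}$, with positive definite factors of orders $q$ and $p$. Few observations are needed to fit it. With

$$d=\lfloor p/q+q/p\rfloor,$$

Soloveychik and Trushin (2016) showed that $d+2$ observations almost surely determine a unique Gaussian maximum likelihood estimator (MLE). Drton et al. (2021) refined this threshold, Améndola et al. (2021) connected it to invariant theory, and Derksen and Makam (2021) found its exact value using quiver representations.

Mayrhofer et al. (2025) carried the minimum covariance determinant of Rousseeuw (1985) over to this model. Their main robustness result, Theorem 3.0.1, states that the MMCD estimators based on $h$ out of $n$ observations have breakdown point

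$$\frac1n\min\{n-h+1,\;h-(d+1)\}.\tag{1}$$

The result has since been used for robust principal component analysis (Wu et al., 2025). Its proof, the only one we know of, adapts the ellipsoid arguments of Lopuhaä and Rousseeuw (1991) and relies on the theorem of Soloveychik and Trushin. All our references to that statement and proof concern the arXiv version.

We replace the ellipsoids and the existence theorem by one inequality for a sum of squares. The resulting proof uses only linear algebra, compactness and standard facts about null sets. It also identifies exactly when (1) fails.

Several ingredients have earlier sources. Bounding a trimmed likelihood estimator through compact sublevel sets is the fullness method of Vandev and Neykov (1998). Our nondegeneracy condition is the stability condition of King (1994), taken over the reals. It is known to imply coercivity of the likelihood (Soloveychik and Trushin, 2016; Drton et al., 2021, Theorem 3.3). Lemma A.2 is close in content to Theorem 1.2 of Derksen and Makam (2021), and its two dimension counts are standard for quivers (Kac, 1980; Schofield, 1992). Everything we need from these works is proved here. To our knowledge, the new parts are the product argument in Lemma A.1, the contamination that attains the bound, and the corrected formula.

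Section 2 rewrites the estimators as a least squares problem, and Section 3 states the theorem. Section 4 treats the smallest exceptional cases, and Section 5 concludes. The proofs are in Supplements A and B.

## 2 The MMCD estimators

Let $\mathfrak X=(X_1,\dots,X_n)$ be a sample in $\mathbb R^{p\times q}$. Throughout, $p,q\ge2$, $N=pq$, $n/2\le h\le n$ and $h\ge d+2$.

**Definition 2.1.** For each $h$-subset of the sample, take the matrix normal MLE of $(M,\Sigma^{\rm row},\Sigma^{\rm col})$. The raw MMCD estimators $(\hat M,\hat\Sigma^{\rm row},\hat\Sigma^{\rm col})$ are those for which $\hat\Sigma=\hat\Sigma^{\rm col}\otimes\hat\Sigma^{\rm row}$ has the smallest determinant. Ties may be broken in any way.

As in Améndola et al. (2021), we separate scale from shape. Let $\mathcal K$ be the set of products $\Omega=\Omega^{\rm col}\otimes\Omega^{\rm row}$ whose factors are symmetric positive definite with determinant one. For $\Omega\in\mathcal K$ and an index set $T$, put

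$$\|Z\|_\Omega^2=\operatorname{tr}(\Omega^{\rm col}Z'\Omega^{\rm row}Z),\qquad S_T(M,\Omega)=\sum_{i\in T}\|X_i-M\|_\Omega^2 .$$

For fixed $\Omega$, the unique minimizer in $M$ is the mean $\bar X_T$. Since $\|Z\|_\Omega^2=\operatorname{vec}(Z)'\Omega\operatorname{vec}(Z)$, we have

$$\lambda_{\min}(\Omega)\,\|X_i-M\|_F^2\le S_T(M,\Omega)\qquad(i\in T).\tag{2}$$

**Proposition 2.2.** *Suppose that $S_H$ attains a positive minimum for every $h$-subset $H$. Then the MMCD estimators exist. They are given by the minimizers $(\hat H,\hat M,\hat\Omega)$ of $S_H(M,\Omega)$ over $|H|=h$, $M\in\mathbb R^{p\times q}$ and $\Omega\in\mathcal K$. With $\hat S$ denoting the minimum,*

$$\hat M=\bar X_{\hat H},\qquad \hat\Sigma=\frac{\hat S}{hN}\,\hat\Omega^{-1}.\tag{3}$$

The short calculation is in Supplement B.

## 3 Properties of the MMCD estimators

**Breakdown point.** Let $m$ observations be replaced by arbitrary matrices. The location estimator breaks down if these replacements can make $\|\hat M\|_F$ arbitrarily large. The covariance estimators break down if they can make an eigenvalue $\lambda_i(\hat\Sigma^{\rm row})\lambda_j(\hat\Sigma^{\rm col})$ of $\hat\Sigma$ arbitrarily large or arbitrarily close to zero. The smallest such fractions $m/n$ are denoted by $\varepsilon^*(\hat M,\mathfrak X)$ and $\varepsilon^*(\hat\Sigma^{\rm row},\hat\Sigma^{\rm col},\mathfrak X)$. Write

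$$m_k=\min\{n-h+1,\;h-k\},$$

so that (1) is $m_{d+1}/n$. A continuous distribution means one with a Lebesgue density.

**Theorem 3.1.** *Let $\mathfrak X$ be an i.i.d. sample from a continuous distribution on $\mathbb R^{p\times q}$. Almost surely, the following holds.*

*(a) If $(p,q)\ne(2,2)$ and $pq$ does not divide $p^2+q^2-1$, then*

$$\varepsilon^*(\hat M,\mathfrak X)=\varepsilon^*(\hat\Sigma^{\rm row},\hat\Sigma^{\rm col},\mathfrak X)=m_{d+1}/n.$$

*(b) If $pq$ divides $p^2+q^2-1$, both breakdown points equal $m_d/n$.*

*(c) If $p=q=2$, both lie in $\{m_{d+1}/n,\;m_d/n\}$.*

The proof is in Supplement B.1. Section 4.2 shows that both values in (c) have positive probability under any matrix normal distribution.

We have $m_d=m_{d+1}$ if $2h\ge n+d+2$, and $m_d=m_{d+1}+1$ otherwise. Hence (1) is always a lower bound. It is an almost sure equality for all continuous distributions **if and only if** $(p,q)$ is as in (a) or $2h\ge n+d+2$.

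Case (b) includes all shapes with $|p-q|=1$, and others such as $3\times8$. The recommended size $h=\lfloor(n+d+2)/2\rfloor$ remains optimal. It gives $\lfloor(n-d)/2\rfloor/n$ in case (a) and $\lfloor(n-d+1)/2\rfloor/n$ in case (b).

**Degenerate subsets.** For vectors, breakdown is governed by subsets lying on a hyperplane. For matrices, that role is played by subsets that share a large block after a change of bases.

**Definition 3.2.** A pair of integers $(r,s)$ is *admissible* if

$$1\le r\le p,\qquad 1\le s\le q,\qquad r/p+s/q\ge1.$$

A family $(X_i)_{i\in T}$ is *degenerate* if there are subspaces $U\subseteq\mathbb R^p$ and $V\subseteq\mathbb R^q$ of admissible dimensions $(r,s)$ such that

$$u'(X_i-X_j)v=0\qquad\text{for all }u\in U,\ v\in V,\ i,j\in T.$$

Enlarging a nondegenerate family keeps it nondegenerate. The proof shows that nondegenerate families of clean observations confine the fit to a compact set. A degenerate family leaves a direction in which outliers can be placed at almost no cost.

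**Remark 3.3.** The original proof of the upper bound takes $h$ matrices in a $d$-dimensional affine subspace and infers that their fitted determinant is zero. This inference fails under the Kronecker constraint. For $p=q$, for instance, the inequality of arithmetic and geometric means gives $\|Z\|_\Omega^2\ge p|\det Z|^{2/p}$ on $\mathcal K$. Two observations with an invertible difference therefore already keep the determinant away from zero. A different argument is thus needed even in case (a).

## 4 Examples

### 4.1 Matrices of size $2\times3$

Here $d=2$, and case (b) applies. For $n=7$ and the recommended $h=5$, formula (1) gives $2/7$, whereas the breakdown point is $3/7$.

The reason is that three matrices can already be nondegenerate. Take $0$, $Z_1=(I_2\mid0)$ and $Z_2=(0\mid I_2)$. For $u\ne0$, the rows $u'Z_1=(u_1,u_2,0)$ and $u'Z_2=(0,u_1,u_2)$ are independent, so $r=1$ forces $s\le1$. Since $Z_1$ and $Z_2$ have no common nonzero null vector, $r=2$ forces $s=0$. No admissible pair remains.

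### 4.2 Matrices of size $2\times2$

A triple with differences $Z_1,Z_2$ is degenerate exactly when the quadratic form $v\mapsto\det(Z_1v,Z_2v)$ has a nonzero real root. This criterion appears in Soloveychik and Trushin (2016, Section 4.3).

Take $n$ points $(x_i,y_i)$ in the plane, no three collinear, and consider the two samples

$$X_i=\begin{pmatrix}x_i&-y_i\\y_i&x_i\end{pmatrix}\qquad\text{and}\qquad X_i=\begin{pmatrix}x_i&0\\0&y_i\end{pmatrix}.$$

For each triple, the form is a nonzero multiple of $v_1^2+v_2^2$ in the first sample and of $v_1v_2$ in the second. Definiteness and indefiniteness persist under small perturbations. So all triples are nondegenerate near the first sample, and all are degenerate near the second.

By Theorem 3.1(c) and statements (L) and (U) of Supplement B.1, both breakdown points equal $m_2/n$ almost everywhere near the first sample, and $m_3/n$ almost everywhere near the second. Both neighborhoods have positive probability under any positive density.

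## 5 Summary and conclusions

The breakdown point of the raw MMCD estimators is governed by the number of observations needed for nondegeneracy. This number is usually $d+2$, which gives the formula of Mayrhofer et al. (2025). It is $d+1$ when $pq$ divides $p^2+q^2-1$, and it depends on the sample when $p=q=2$. The robustness guarantee claimed for the estimators therefore holds in all cases.

## A Preliminaries

**Lemma A.1.** *If $(X_i)_{i\in T}$ is nondegenerate, there is $c_T>0$ such that, for all $M$ and all $\Omega\in\mathcal K$,*

$$S_T(M,\Omega)\ \ge\ c_T\,\lambda_{\min}(\Omega)^{-1/(N-1)}\ \ge\ c_T.\tag{4}$$

*The sets $\{(M,\Omega):S_T(M,\Omega)\le C\}$ are compact, and $S_T$ attains a positive minimum.*

*Proof.* Put $Z_i=X_i-\bar X_T$. Let $c_T$ be the minimum of

$$\sum_{i\in T}\sum_{j\le r}\sum_{l\le s}(u_j'Z_iv_l)^2$$

over all admissible $(r,s)$ and all orthonormal bases $(u_j)$ of $\mathbb R^p$ and $(v_l)$ of $\mathbb R^q$. It is attained by compactness and positive by nondegeneracy.

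Now use eigenbases of $\Omega^{\rm row}$ and $\Omega^{\rm col}$, with eigenvalues $a_1\ge\dots\ge a_p$ and $b_1\ge\dots\ge b_q$. For every admissible $(r,s)$,

$$S_T(M,\Omega)\ge S_T(\bar X_T,\Omega)=\sum_{i,j,l}a_jb_l\,(u_j'Z_iv_l)^2\ge c_T\,a_rb_s.$$

Multiply these inequalities over the admissible pairs

$$(r,s)=\bigl(\lceil t/q\rceil,\ \lceil(N-t)/p\rceil\bigr),\qquad t=1,\dots,N-1.$$

Each $a_j$ occurs $q$ times and each $b_l$ occurs $p$ times, except that $a_p$ and $b_q$ occur once less. Since $\prod a_j=\prod b_l=1$, we obtain

$$S_T(M,\Omega)^{N-1}\ge \frac{c_T^{N-1}}{a_pb_q}.$$

This is (4), because $\lambda_{\min}(\Omega)=a_pb_q$ and $a_p,b_q\le1$.

If $S_T\le C$, then $a_p$ and $b_q$ are bounded away from zero. Both factors have determinant one, so they stay in compact sets of positive definite matrices, and (2) bounds $M$. The remaining claims follow from the continuity of $S_T$. ∎

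**Lemma A.2.** *Let $k\ge1$ and $\Delta_k=p^2+q^2-kpq$. Lebesgue almost every family of $k+1$ matrices is*

*(a) nondegenerate if $\Delta_k<0$ or $\Delta_k=1$;*

*(b) degenerate if $\Delta_k\ge2$, or if $\Delta_k=0$ and $(p,q)\ne(2,2)$.*

*Proof.* It suffices to consider the differences $Z_i=X_i-X_{k+1}$, $i=1,\dots,k$.

Ad (a): Fix an admissible $(r,s)$. The pairs $(U,V)$ form a manifold of dimension $r(p-r)+s(q-s)$. Each pair imposes $krs$ independent linear conditions on $(Z_1,\dots,Z_k)$. The tuples that are degenerate with these dimensions are therefore a smooth image of a manifold of dimension $kN+\delta$, where

$$\delta=r(p-r)+s(q-s)-krs.$$

They form a null set in $\mathbb R^{kN}$ if $\delta<0$. With $g=rq+sp-pq\ge0$, expansion gives

$$pq\,\delta=rs\,\Delta_k-g\,(rp+sq).$$

This is negative if $\Delta_k<0$. If $\Delta_k=1$, then $p$ and $q$ are coprime. In that case $g\ge1$, since $g=0$ would force $p\mid r$, hence $r=p$ and $s=0$. As $rp+sq\ge r^2+s^2>rs$, again $\delta<0$.

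Ad (b): Let $\Delta_k\ge2$, and suppose that the family is nondegenerate. Under componentwise operations,

$$D=\{(A,B)\in\mathbb R^{p\times p}\times\mathbb R^{q\times q}:\ AZ_i=Z_iB\text{ for all }i\}$$

is a real algebra with identity. Counting equations shows that its dimension $f$ is at least $\Delta_k$.

For $(A,B)\in D$, all the forms $u'Z_iv$ vanish on $\operatorname{im}A'\times\ker B$ and on $\ker A'\times\operatorname{im}B$. The values of $r/p+s/q$ for these two pairs of subspaces add up to $2$, so one of them is at least $1$. By nondegeneracy, that pair has dimensions $(p,0)$ or $(0,q)$. Hence $A$ and $B$ are both zero or both invertible.

Thus $D$ is a division algebra, and $\mathbb R^p$ and $\mathbb R^q$ are vector spaces over it. So $f$ divides $p$ and $q$, and $f^2$ divides $\Delta_k$. This contradicts $2\le\Delta_k\le f$.

Finally, let $\Delta_k=0$. Then $p/q$ is a positive rational root of $x^2-kx+1$, so $p=q$ and $k=2$. By assumption, $p\ge3$. Almost every $Z_1$ is invertible, and then $Z_1^{-1}Z_2$ has a real invariant subspace $V$ of dimension $1$ or $2$. Taking $U=(Z_1V)^\perp$ shows degeneracy. ∎

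## B Proofs of Sections 2 and 3

**Proof of Proposition 2.2.** Write $\Sigma^{\rm col}\otimes\Sigma^{\rm row}=\sigma^2\Omega^{-1}$ with $\Omega\in\mathcal K$. Minus twice the log-likelihood of the subset $H$ is

$$hN\ln(2\pi\sigma^2)+S_H(M,\Omega)/\sigma^2.$$

It is minimal at $\sigma^2=S_H(M,\Omega)/(hN)$. The resulting value and the determinant $\sigma^{2N}$ are both strictly increasing in $S_H(M,\Omega)$. ∎

### B.1 Breakdown point

**Proof of Theorem 3.1.** By the definition of $d$, we have $0\le\Delta_d<pq$ and $\Delta_{d+1}<0$. Call a sample *regular* if all its $h$-subsets are nondegenerate. By Lemma A.1, Proposition 2.2 applies to every regular sample.

Since $h\ge d+2$, almost every sample is regular by Lemma A.2(a). Using Fubini's theorem, we may therefore assume that $\mathfrak X$ is regular and stays regular under almost every replacement of any given set of its observations.

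We prove two statements for $1\le k<h$.

- **(L)** If all $(k+1)$-subsets of $\mathfrak X$ are nondegenerate, both breakdown points are at least $m_k/n$.
- **(U)** If all $k$-subsets of $\mathfrak X$ are degenerate, both breakdown points are at most $m_k/n$.

*Ad (L):* Replace fewer than $m_k$ observations. Every $h$-subset then contains $k+1$ original observations, so the new sample is regular. Some $h$-subset consists entirely of original observations. Using it with $M=0$ and $\Omega=I$ gives

$$\hat S\le C:=\sum_{i=1}^n\|X_i\|_F^2.$$

Let $T\subseteq\hat H$ index $k+1$ original observations. Then

$$c_T\le S_T(\hat M,\hat\Omega)\le\hat S\le C.$$

There are finitely many possible sets $T$. By Lemma A.1, $(\hat M,\hat\Omega,\hat S)$ therefore lies in a compact subset of $\mathbb R^{p\times q}\times\mathcal K\times(0,\infty)$ that depends only on $\mathfrak X$. By (3), neither estimator breaks down.

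*Ad (U):* Put $m=m_k$, and note that $m<h$. We first find a set $J$ of $m$ indices and arbitrarily large matrices $W$ with the following property:

> $(*)$ If the observations in $J$ are replaced by matrices close enough to $W$, every optimal $h$-subset meets $J$.

If $m=n-h+1$, any $J$ and $W$ will do. Otherwise $m=h-k$. Let $(H_0,M_0,\Omega_0)$ be optimal for $\mathfrak X$, with value $S_0>0$. Let $T\subset H_0$ index the $k$ smallest terms of that sum, and put $J=H_0\setminus T$. Then

$$S_T(\bar X_T,\Omega_0)\le S_T(M_0,\Omega_0)\le\frac kh\,S_0.$$

Let $U$ and $V$, of dimensions $(r,s)$, witness the degeneracy of $T$. Shrinking $V$ if necessary, assume $(r,s)\ne(p,q)$. Factor $\Omega_0^{\rm row}=A'A$ and $\Omega_0^{\rm col}=BB'$. After multiplying $A$ on the left and $B$ on the right by orthogonal matrices, we may assume that the first $r$ rows of $A$ span $U$ and the first $s$ columns of $B$ span $V$. For $i\in T$, the top left $r\times s$ block of $A(X_i-\bar X_T)B$ is then zero.

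We now rescale rows and columns, as is usual in invariant theory (compare Derksen and Makam, 2021, Example 2.8). For $t\ge1$, the matrices

$$P_t=t^{-r/p}\operatorname{diag}(tI_r,I_{p-r}),\qquad Q_t=t^{-s/q}\operatorname{diag}(tI_s,I_{q-s})$$

have determinant one, so $\|Z\|_{\Omega_t}=\|P_tAZBQ_t\|_F$ defines an element $\Omega_t\in\mathcal K$. Entries outside the top left block are multiplied by at most $t^{1-r/p-s/q}\le1$. Hence $S_T(\bar X_T,\Omega_t)\le S_T(\bar X_T,\Omega_0)$.

The multiplier of entry $(p,q)$ tends to zero as $t\to\infty$, because $r<p$ or $s<q$. So the nonzero matrix $E=A^{-1}e_pe_q'B^{-1}$ satisfies $\|E\|_{\Omega_t}\to0$. Here $e_p$ and $e_q$ are the last unit vectors of $\mathbb R^p$ and $\mathbb R^q$.

For any $\rho>0$, replace the observations in $J$ by $W=\bar X_T+\rho E$. For large $t$, the new sample satisfies

$$S_{H_0}(\bar X_T,\Omega_t)\le\frac kh\,S_0+m\rho^2\|E\|_{\Omega_t}^2<S_0.$$

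Fix such a $t$. The left side stays below $S_0$ for all replacements near $W$. Every $h$-subset disjoint from $J$ is unchanged and has value at least $S_0$. This proves $(*)$.

Now choose replacements as in $(*)$, within distance $1$ of $W$, for which the new sample is regular. An optimal subset contains $j$ of them, where $1\le j\le m$. Thus

$$\hat M=\frac jh\,W+O(1),$$

which is unbounded as $\|W\|_F\to\infty$. Since $m<h$, that subset also contains an original observation $X_i$. By (2) and (3),

$$\lambda_{\max}(\hat\Sigma)=\frac{\hat S}{hN\,\lambda_{\min}(\hat\Omega)}\ge\frac{\|X_i-\hat M\|_F^2}{hN}\longrightarrow\infty.$$

Both estimators break down, which proves (U).

It remains to apply Lemma A.2. Note that $pq$ divides $p^2+q^2-1$ exactly when $\Delta_d=1$. The following statements hold almost surely.

- In case (a), all $(d+2)$-subsets are nondegenerate and all $(d+1)$-subsets are degenerate. Use (L) and (U) with $k=d+1$.
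- In case (b), $\Delta_d=1$ and $\Delta_{d-1}=pq+1$. All $(d+1)$-subsets are nondegenerate and all $d$-subsets are degenerate. Use (L) and (U) with $k=d$.
- In case (c), $d=2$, $\Delta_3=-4$ and $\Delta_1=4$. Use (L) with $k=3$ and (U) with $k=2$, and note that $m_2-m_3\le1$. ∎
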